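# Regularized Projection Matrix Approximation: Global Stability, Sharp Thresholds and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized projection matrix approximation (RPMA) refines the leading rank-$K$ spectral projector of an $n\times n$ affinity matrix by adding an entrywise convex penalty $\lambda\sum_{i,j}g(X_{ij})$. The stability theorem of Liang and Zhai gives a nearby strict local minimizer when $\lambda(\ell+2Mn)<2\eta_K$. Here $\eta_K$ is the eigengap, $|g'|\le M$ and $0\le g''\le\ell$.

We show that the right condition is $\lambda Mn<\sqrt2\,\eta_K$. It needs no smoothness, and it gives a unique global minimizer, an exact convex relaxation and an explicit perturbation bound. When $g'(0)=0$, the dimension-free condition $\lambda\ell(1+\sqrt{2K})<4\eta_K$ also suffices, and it excludes all other local minimizers. Neither condition can be relaxed by any constant factor.

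The constant $\sqrt2$ is also a computational threshold. For the $\ell_1$ and Huber penalties, RPMA is solvable in polynomial time when $\lambda n\le\sqrt2\,\eta_K$. For every $\varepsilon>0$ it is NP-hard on instances with $\lambda n\le(\sqrt2+\varepsilon)\eta_K$. At fixed rank, the $\ell_1$ thresholds for uniqueness and for tractability are both $\sqrt2+\Theta(1/K)$.

## I. Introduction

Spectral methods for community detection read a partition of $n$ objects off the leading $K$ eigenvectors of a symmetric affinity matrix $A$. Only the span of these vectors matters, so the natural unknown is the orthogonal projector onto it. For well separated communities this projector is sparse, nonnegative and has small entries, but noise destroys these features. RPMA [1], [2] restores them by solving

$$
\min_{X\in\mathcal P_K}F_\lambda(X),\qquad F_\lambda(X)=-2\langle A,X\rangle+\lambda R(X),\qquad R(X)=\sum_{i,j}g(X_{ij}). \tag{1}
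$$

Here $\mathcal P_K$ is the set of orthogonal projectors of rank $K$, with $1\le K<n$. The function $g:\mathbb R\to\mathbb R$ is convex, and $\lambda\ge0$.

Let $\eta_K>0$ be the gap between the $K$-th and $(K+1)$-th largest eigenvalues of $A$, and let $X_0$ be its leading projector. The main theorem of Liang and Zhai [1, Theorem 2] assumes $g\in C^2$, $0\le g''\le\ell$, $|g'|\le M$ and

$$
\lambda(\ell+2Mn)<2\eta_K. \tag{2}
$$

It states that $X_0$ continues to a locally unique $C^1$ branch of strict local minimizers at distance $O(\lambda/\eta_K)$. This does not say whether the branch solves (1). Moreover, the range (2) shrinks to zero as $g$ approaches the absolute value, and also as $n$ grows.

We determine how large $\lambda$ can be. Our contributions are the following.

- **Global stability.** We replace $\ell+2Mn$ in (2) by
$$s=\min\Big\{\sqrt2Mn,\ \ n|g'(0)|+\tfrac\ell2\big(1+\sqrt{2K}\big)\Big\}.$$
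On this whole range the branch is the unique global minimizer, and nonsmooth penalties are allowed (Theorem 1).
- **Landscape.** We give an explicit condition, weaker than (2), under which there is no other local minimizer (Theorem 2). It uses only the $K$-th eigengap.
- **Sharpness.** The term $\sqrt2Mn$ is exact, even for the local statement of [1]. The constant in the second term is asymptotically exact. For $g'(0)=0$ and $n\ge10K$, the minimum $s$ has the right order for all $\ell$ and $M$ (Theorem 3).
- **Complexity.** For the $\ell_1$ and Huber penalties, problem (1) passes from polynomial time to NP-hard at $\lambda n/\eta_K=\sqrt2$ (Theorem 4).

### A. Related works

Problem (1) can be relaxed to the convex hull of $\mathcal P_K$, called the Fantope. For the $\ell_1$ penalty this was done by Vu, Cho, Lei and Rohe [3] and by Lai, Lu and Osher [4]. The latter give examples with several minimizers and ask for assumptions that guarantee uniqueness. Theorem 1 supplies one.

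Fisher and Garber [5] show that, for smooth convex objectives, the relaxation is exact if the gradient at its solution has an eigengap. Ayral et al. [6] prove such a criterion for a quadratic problem in quantum embedding. Lemma 2 is this known criterion, stated for subgradients. The exchange of two eigenvectors in Theorem 2 is the usual argument for the Aufbau principle; see [6].

The closest result is due to Tang, Khoo, Lai and Lim [7]. They consider a quadratic objective on $\mathcal P_K$ with Hessian $\mathcal B$ whose linear part has eigengap $\delta$. They prove that the Shor relaxation is exact if $\|\mathcal B\|<\delta/(1+\sqrt{2K})$, and that the problem is NP-hard under the promise $\|\mathcal B\|<\delta\sqrt{2/K}$. The factor $1+\sqrt{2K}$, and its derivation from Weyl's inequality and a Frobenius bound, are theirs. The second term of $s$ extends it to nonquadratic penalties. Their two bounds differ by a factor larger than two. Their theorems do not cover the penalties of RPMA, since a quadratic $g$ makes $R$ affine on $\mathcal P_K$.

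Hardness without an eigengap promise is known for Grassmannian optimization [8] and for the continuous relaxation of sparse PCA [9]. Like [7], we use the Motzkin–Straus theorem [10]. In our reduction the penalty is fixed, so the graph has to be encoded in $A$.

We also use Mirsky's bound on the spread of a matrix [11] and the $\sin2\theta$ argument of Davis and Kahan [12]. The sign matrix behind our examples is the known maximizer of the spread among symmetric matrices with entries in $[-1,1]$ [13]. Theorem 1 follows quickly from these tools. Most of the work lies in the matching lower bounds.

## II. Penalties and Their Constants

We write $\mathbb S^n$ for the real symmetric matrices, $\mathbf 1$ for the all-ones vector, $J_n=\mathbf 1\mathbf 1^\top$, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For $H\in\mathbb S^n$ with eigenvalues $\mu_1(H)\ge\dots\ge\mu_n(H)$, put

$$
\operatorname{gap}H=\mu_K(H)-\mu_{K+1}(H),\qquad \operatorname{spr}H=\mu_1(H)-\mu_n(H).
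$$

If $\operatorname{gap}H>0$, then $\Pi(H)\in\mathcal P_K$ denotes the leading spectral projector. The Fantope is

$$\mathcal F_K=\{X\in\mathbb S^n:0\preceq X\preceq I,\ \operatorname{tr}X=K\}.$$

The subdifferential $\partial R(X)$ consists of all $G\in\mathbb S^n$ with $G_{ij}\in\partial g(X_{ij})$.

Let $g$ be $M$-Lipschitz and let $g'$ be $\ell$-Lipschitz. Either constant may be infinite, and $\ell=\infty$ includes nondifferentiable $g$. Define

$$
s_1=\sqrt2Mn,\qquad s_2=n|g'(0)|+\tfrac\ell2\big(1+\sqrt{2K}\big),\qquad s=\min\{s_1,s_2\},
$$

with $s_2=\infty$ when $\ell=\infty$. We assume $0<s<\infty$.

*Bounded and non-negativity penalties.* Let $g(x)$ be the squared distance from $x$ to an interval containing $0$. Then $\ell=2$ and $g'(0)=0$, so $s\le1+\sqrt{2K}$ in every dimension.

*Sparsity penalties.* For $g(x)=|x|$ we have $s=\sqrt2n$. The Huber penalty $g_\delta$ equals $x^2/(2\delta)$ for $|x|\le\delta$ and $|x|-\delta/2$ otherwise. It has $M=1$ and $\ell=1/\delta$, so $s\le\sqrt2n$ for every $\delta$.

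The number $s$ bounds how much a subgradient can close an eigengap.

**Lemma 1 (Spread of subgradients).** *Let $X\in\mathcal F_K$ and $G\in\partial R(X)$. Then $\operatorname{spr}G\le s$. If $\ell<\infty$, then $\operatorname{spr}(G-\frac\ell2X)\le s_2-\frac\ell2$. If $X\in\mathcal P_K$, then $\sqrt2\,\|[G,X]\|_{\rm F}\le s$.*

*Proof.* The spread is a seminorm, and $\operatorname{spr}E\le\sqrt2\|E\|_{\rm F}$. For a projector $X$ we also have $\|[E,X]\|_{\rm F}\le\|E\|_{\rm F}$. Since $\|G\|_{\rm F}\le Mn$, the bounds by $s_1$ follow.

If $\ell<\infty$, the difference quotients of $g'$ lie in $[0,\ell]$. Hence

$$
G=g'(0)J_n+\tfrac\ell2X+Z,\qquad |Z_{ij}|\le\tfrac\ell2|X_{ij}|,
$$

and $\|Z\|_{\rm F}\le\frac\ell2\sqrt K$. The bounds by $s_2$ now follow from $\operatorname{spr}J_n=n$, from $\operatorname{spr}X\le1$ and, for a projector, from

$$
\|[J_n,X]\|_{\rm F}=\sqrt2\,\|X\mathbf 1\|\,\|(I-X)\mathbf 1\|\le n/\sqrt2.\qquad\blacksquare
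$$

## III. Geometry and Global Stability Properties

We first record the optimality conditions. We then prove the stability and landscape theorems, and finally show that their hypotheses are sharp.

### A. First-Order Condition

A point $X\in\mathcal P_K$ is *critical* if it commutes with $H=2A-\lambda G$ for some $G\in\partial R(X)$. For differentiable $g$ this means that the Riemannian gradient vanishes [1, Theorem 1].

By Weyl's inequality and Lemma 1, every subgradient $G$ at a point of $\mathcal F_K$ satisfies

$$
\operatorname{gap}(2A-\lambda G)\ge2\eta_K-\lambda\operatorname{spr}G\ge2\eta_K-\lambda s. \tag{3}
$$

**Lemma 2 (Global optimality certificate; cf. [3], [5]).** *A point $X$ minimizes $F_\lambda$ on $\mathcal F_K$ if and only if, for some $G\in\partial R(X)$, it maximizes $\langle H,\cdot\rangle$ on $\mathcal F_K$, where $H=2A-\lambda G$. If in addition $\operatorname{gap}H>0$, then $X=\Pi(H)$ and*

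$$
F_\lambda(Y)-F_\lambda(X)\ge\tfrac12\operatorname{gap}(H)\,\|Y-X\|_{\rm F}^2\qquad(Y\in\mathcal F_K). \tag{4}
$$

*Proof.* The first assertion is the optimality condition for a convex program. Suppose $\operatorname{gap}H>0$ and let $\Pi=\Pi(H)$. In an eigenbasis of $H$, the diagonal entries of $Y\in\mathcal F_K$ lie in $[0,1]$ and sum to $K$. Since also $\|Y\|_{\rm F}^2\le K$,

$$
\langle H,\Pi-Y\rangle\ge\operatorname{gap}(H)\,(K-\langle\Pi,Y\rangle)\ge\tfrac12\operatorname{gap}(H)\,\|Y-\Pi\|_{\rm F}^2.
$$

Thus $X=\Pi$. Convexity gives $F_\lambda(Y)-F_\lambda(X)\ge\langle H,X-Y\rangle$, which proves (4). ∎

### B. Second-Order Condition

Let $X$ be critical, and let $g$ be $C^2$ near the entries of $X$. By [1, Lemma 4], which does not use convexity, every tangent vector $\Xi$ satisfies

$$
\langle\operatorname{Hess}F_\lambda(X)[\Xi],\Xi\rangle=\lambda\sum_{i,j}g''(X_{ij})\Xi_{ij}^2+2\langle(2X-I)H,\Xi^2\rangle. \tag{5}
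$$

Choose a common orthonormal eigenbasis of $X$ and $H$, with $Hy_i=h_iy_i$. The matrices $(y_iy_j^\top+y_jy_i^\top)/\sqrt2$, with $Xy_i=y_i$ and $Xy_j=0$, form an orthonormal basis of the tangent space. In this basis the last term of (5) is diagonal, with entries $h_i-h_j$.

### C. Stability and Global Landscape

**Theorem 1 (Global stability of the leading eigenspace).** *Let $g$ be convex and suppose $\tau:=\lambda s/(2\eta_K)<1$. Put $\theta_\star=\frac12\arcsin\tau$. Then the following hold.*

1. *$F_\lambda$ has a unique minimizer $X_\star(\lambda)$ on $\mathcal F_K$. It belongs to $\mathcal P_K$, so it is the unique solution of (1). For all $X\in\mathcal F_K$,*
$$F_\lambda(X)-F_\lambda(X_\star)\ge(1-\tau)\eta_K\|X-X_\star\|_{\rm F}^2.$$
2. *$\|X_\star-X_0\|_{\rm F}\le\sqrt2\sin\theta_\star\le\lambda s/(2\eta_K)$.*
3. *Every other critical point satisfies $\|X-X_0\|_2\ge\cos\theta_\star>1/\sqrt2$.*
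4. *The map $\lambda\mapsto X_\star(\lambda)$ is locally Lipschitz on $[0,2\eta_K/s)$. If $g\in C^2$, it is $C^1$ there, and $\operatorname{Hess}F_\lambda(X_\star)\succeq2(1-\tau)\eta_K I$.*

*Proof.* By compactness, a minimizer on $\mathcal F_K$ exists. Lemma 2 and (3) then give part 1.

For parts 2 and 3, let $G$ be any subgradient at a point of $\mathcal F_K$. By (3), the projector $\Pi_t=\Pi(2A-tG)$ is defined and continuous for $0\le t\le\lambda$. It satisfies $2[A,\Pi_t]=t[G,\Pi_t]$. Write $A=A_1\oplus A_2$ along $\operatorname{ran}X_0\oplus\ker X_0$, and let $Y$ be the lower left block of $\Pi_t$. Then

$$2(A_2Y-YA_1)=t[G,\Pi_t]_{21}.$$

Adding a multiple of $I$ to $A$, we may assume $A\succeq0$. In both the spectral and the Frobenius norm we then have $\|YA_1\|\ge\mu_K(A)\|Y\|$ and $\|A_2Y\|\le\mu_{K+1}(A)\|Y\|$. Hence, in both norms,

$$
\eta_K\|2Y\|\le\lambda\,\big\|[G,\Pi_t]_{21}\big\|. \tag{6}
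$$

Apart from zeros, the singular values of $2Y$ are $\sin2\theta_i$, where the $\theta_i$ are the principal angles between $\Pi_t$ and $X_0$. Moreover,

$$\|[G,\Pi_t]\|_2=\|(I-\Pi_t)G\Pi_t\|_2\le\tfrac12\operatorname{spr}G.$$

So (6) gives $\sin2\theta_i\le\tau<1$. The largest angle is continuous in $t$ and vanishes at $t=0$, so it never exceeds $\theta_\star$. That is,

$$
\|\Pi(2A-\lambda G)-X_0\|_2\le\sin\theta_\star. \tag{7}
$$

Now let $G$ be the subgradient that certifies $X_\star$, so that $\Pi_\lambda=X_\star$. The commutator is skew-symmetric, so Lemma 1 gives

$$\|[G,X_\star]_{21}\|_{\rm F}\le\|[G,X_\star]\|_{\rm F}/\sqrt2\le s/2.$$

By (6), $\sum_i\sin^22\theta_i\le\tau^2$. Therefore

$$
\|X_\star-X_0\|_{\rm F}^2=2\sum_i\sin^2\theta_i\le\frac{\tau^2}{2\cos^2\theta_\star}=2\sin^2\theta_\star\le\tau^2,
$$

which is part 2.

Next let $X\ne X_\star$ be critical with subgradient $G$, and put $\Pi=\Pi(2A-\lambda G)$. By Lemma 2, $X\ne\Pi$. These projectors commute and have equal rank, so some unit vector $y$ has $Xy=y$ and $\Pi y=0$. By (7), $\|X_0y\|\le\sin\theta_\star$. Thus $\|(X-X_0)y\|=\|(I-X_0)y\|\ge\cos\theta_\star$, which is part 3.

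For part 4, let $X$ and $X'$ be the minimizers at $\lambda$ and $\lambda'$. Adding the two growth inequalities gives

$$
(2-\tau-\tau')\eta_K\|X-X'\|_{\rm F}^2\le(\lambda-\lambda')\big(R(X')-R(X)\big).
$$

Since $R$ is Lipschitz on $\mathcal F_K$, the path is locally Lipschitz. If $g\in C^2$, the growth inequality along curves through $X_\star$ gives the Hessian bound. The implicit function theorem then applies at every $\lambda$ in the interval. By continuity, the $C^1$ branch it produces is $X_\star$. ∎

**Remark.** Since $s\le\ell+2Mn$, Theorem 1 contains all four conclusions of [1, Theorem 2]. The gain can be large. The synthetic experiment of [1] includes the Huber penalty with $n=40$ and $\delta=10^{-5}$. There (2) allows $\lambda$ up to about $2\cdot10^{-5}\eta_K$, while Theorem 1 allows about $3.5\cdot10^{-2}\eta_K$.

For penalties minimized at the origin, such as $|x|$ and $g_\delta$, the signs of $G$ follow those of a positive semidefinite matrix of low rank. This allows a slightly larger $\lambda$. Theorems 3 and 4 will show that the gain has the right order in $K$.

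**Proposition 1 (Penalties minimized at the origin).** *Let $g$ be convex, $M$-Lipschitz and minimized at $0$. If*

$$
\lambda Mn\le\sqrt2\Big(1+\frac1{50(K+2)}\Big)\eta_K, \tag{8}
$$

*then $F_\lambda$ has a unique minimizer on $\mathcal F_K$, and it belongs to $\mathcal P_K$.*

*Proof.* Put $\epsilon=1/(25(K+2))$. Suppose first that $g\in C^1$. Let $X$ be a minimizer on $\mathcal F_K$, let $G=\nabla R(X)$, and let $H=2A-\lambda G$. Since $g'(0)=0$, we have $G_{ij}X_{ij}>0$ whenever $G_{ij}\ne0$.

We claim that $\operatorname{rank}X\le K+1$. We may assume $n\ge K+2$. By Cauchy–Schwarz,

$$
\mu_1(G)-\mu_{n-1}(G)\le\mu_1(G)-\tfrac12\big(\mu_{n-1}(G)+\mu_n(G)\big)\le\sqrt{3/2}\,Mn.
$$

Weyl's inequalities and (8) give $\mu_K(H)-\mu_{K+2}(H)\ge2\eta_K-\sqrt{3/2}\,\lambda Mn>0$. Since $X$ maximizes $\langle H,\cdot\rangle$, its range lies in the span of the eigenvectors with eigenvalue at least $\mu_K(H)$. The claim follows.

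Next we show that

$$
\operatorname{spr}G\le\sqrt2Mn\sqrt{1-\epsilon}. \tag{9}
$$

Choose orthonormal $v,w$ with $\operatorname{spr}G=\langle G,D\rangle$, where $D=vv^\top-ww^\top$. Let $S=\{i:|w_i|>|v_i|\}$.

Suppose $|S|\ge n/5$. For $i,j\in S$, the entry $D_{ij}$ has the sign of $-w_iw_j$. So $G_{ij}D_{ij}>0$ forces $w_iw_jX_{ij}<0$. The numbers $w_iw_jX_{ij}$ are inner products of vectors in $\mathbb R^{K+1}$, and at most $K+2$ such vectors can have pairwise negative inner products. By Turán's theorem, at least $|S|^2/(K+2)\ge\epsilon n^2$ ordered pairs have $G_{ij}D_{ij}\le0$. Cauchy–Schwarz on the remaining pairs gives (9), because $\|D\|_{\rm F}=\sqrt2$.

Suppose $|S|<n/5$. There is a symmetric $\pm1$ matrix $\Sigma$ with $\langle\Sigma,D\rangle=\|D\|_1$ and $\Sigma_{ij}=\operatorname{sign}v_i\operatorname{sign}v_j$ for $i,j\notin S$, where $\operatorname{sign}0=1$. Then $\mu_1(\Sigma)\ge4n/5$ and $\mu_1(\Sigma)^2+\mu_n(\Sigma)^2\le n^2$, so $\operatorname{spr}\Sigma\le7n/5$. Thus $\operatorname{spr}G\le M\langle\Sigma,D\rangle\le7Mn/5$. This implies (9), since $\epsilon\le1/75$.

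By (3), (8) and (9),

$$\operatorname{gap}H\ge2\eta_K\big(1-(1+\epsilon/2)\sqrt{1-\epsilon}\big)\ge\epsilon^2\eta_K/2.$$

Hence $X\in\mathcal P_K$, and (4) gives quadratic growth with constant $\epsilon^2\eta_K/4$.

For general $g$, apply this to its Moreau envelopes. They are $C^1$, satisfy the same hypotheses and converge uniformly to $g$. Their minimizers have a limit point in $\mathcal P_K$, and the growth inequality passes to the limit. ∎

We now exclude other local minimizers. For this the curvature of $g$ must enter. When $\ell<\infty$, put

$$s_+=\min\{s_1+\ell,\ s_2\},$$

so that $s\le s_+\le\ell+2Mn$.

**Theorem 2 (Absence of spurious local minimizers).** *Let $\ell<\infty$ and $\lambda s_+<2\eta_K$. Through every critical point $X\ne X_\star$ there is a smooth curve $X(t)\in\mathcal P_K$ with $\|X(t)-X\|_{\rm F}^2=2\sin^2t$ and*

$$
F_\lambda(X(t))\le F_\lambda(X)-(2\eta_K-\lambda s_+)\sin^2t.
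$$

*In particular, $X_\star$ is the only local minimizer.*

*Proof.* Let $\zeta=0$ if $s_+=s_1+\ell$, and $\zeta=\ell/2$ otherwise. The function $\widetilde R=R-\frac\zeta2\|\cdot\|_{\rm F}^2$ differs from $R$ by a constant on $\mathcal P_K$. Its gradient is $(\ell-\zeta)$-Lipschitz, and by Lemma 1 it has spread at most $s_+-(\ell-\zeta)$ on $\mathcal P_K$. The matrix $\widetilde H=2A-\lambda\nabla\widetilde R(X)=H+\lambda\zeta X$ commutes with $X$, and

$$
\operatorname{gap}\widetilde H\ge2\eta_K-\lambda s_++\lambda(\ell-\zeta)>\lambda\zeta. \tag{10}
$$

If $X=\Pi(\widetilde H)$, then (10) gives $\operatorname{gap}H>0$ and $X=\Pi(H)$. By Lemma 2 this would mean $X=X_\star$. So $X\ne\Pi(\widetilde H)$, and $\widetilde H$ has unit eigenvectors $y\in\operatorname{ran}X$ and $y'\in\ker X$ whose eigenvalues satisfy $h'-h\ge\operatorname{gap}\widetilde H$.

Set $y_t=y\cos t+y'\sin t$ and $X(t)=X-yy^\top+y_ty_t^\top$. The Lipschitz bound on $\nabla\widetilde R$ gives

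$$
F_\lambda(X(t))-F_\lambda(X)\le-(h'-h)\sin^2t+\lambda(\ell-\zeta)\sin^2t.
$$

Now apply (10). ∎

The same estimate makes the unspecified constant in [1, Corollary 1] explicit.

**Corollary 1 (The full critical-point landscape).** *Let $g\in C^2$ with $\ell<\infty$. Suppose consecutive eigenvalues of $A$ differ by at least $\gamma>0$. If $\lambda s_+<2\gamma$, then $F_\lambda$ has exactly $\binom nK$ critical points. They are nondegenerate, lie on $C^1$ branches issuing from the critical points of $F_0$, and keep their Morse indices.*

*Proof.* Let $X$ be critical for $F_t$, where $0\le t\le\lambda$. As in (10), any two eigenvalues of $\widetilde H$ differ by at least $2\gamma-ts_++t(\ell-\zeta)$. Apply (5) to $\widetilde R$. Its first term has norm at most $t(\ell-\zeta)$, so every eigenvalue of the Hessian has modulus at least $2\gamma-\lambda s_+$.

By compactness and the implicit function theorem, the set of critical pairs $(t,X)$ is a finite covering of $[0,\lambda]$. It is therefore a disjoint union of $C^1$ branches, and the index is constant on each. At $t=0$ there are $\binom nK$ critical points. ∎

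**Remark.** The term $\ell$ in $s_1+\ell$ cannot be dropped. Take $g_\delta$ with $\delta<1$ and $A=\eta_K(I_K\oplus0)$. Every diagonal projector $X$ is critical, with $G=X$, and its tangent vectors have zero diagonal. By (5), its Hessian is at least $\lambda(\ell-1)-2\eta_K$. So all $\binom nK$ diagonal projectors are strict local minimizers once $\lambda(\ell-1)>2\eta_K$. For small $\delta$ this happens well inside the range of Theorem 1.

### D. Sharpness of the Conditions

Our examples use large eigenvalues of $A$ to freeze all but one direction of the projector. Fix an orthogonal decomposition

$$\mathbb R^n=\operatorname{ran}P\oplus W\oplus\operatorname{ran}Q,$$

where $P$ and $Q$ are projectors, $\operatorname{rank}P=K-1$ and $\dim W\ge2$. Put

$$
\mathcal S=\{P+uu^\top:u\in W,\ \|u\|=1\},\qquad\rho(X)=K-1-\langle P-Q,X\rangle.
$$

Let $\Lambda\in\mathbb S^n$ have range in $W$, let $T\ge\|\Lambda\|_2$, and set $2A=\Lambda+T(P-Q)$. Then

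$$
2\eta_K=\mu_1(\Lambda|_W)-\mu_2(\Lambda|_W),\qquad F_\lambda=\lambda R-\langle\Lambda,\cdot\rangle+T\rho-T(K-1). \tag{11}
$$

**Lemma 3 (Confinement).** *The function $\rho$ vanishes on $\mathcal S$, and $\operatorname{dist}_{\rm F}(X,\mathcal S)^2\le2\rho(X)$ on $\mathcal P_K$. Consequently, if $\Phi$ is $L$-Lipschitz on $\mathcal P_K$ and $T>0$, then*

$$
0\le\min_{\mathcal S}\Phi-\min_{\mathcal P_K}(\Phi+T\rho)\le\frac{L^2}{2T}.
$$

*Proof.* The first claim is immediate. By a dimension count, $\operatorname{ran}X\cap\ker P$ contains a unit vector $y$. Choose a unit vector $u\in W$ parallel to the projection of $y$ onto $W$. Since $X\succeq yy^\top$,

$$u^\top Xu\ge(u^\top y)^2=1-\|Qy\|^2\ge1-\langle Q,X\rangle.$$

Hence $\|X-P-uu^\top\|_{\rm F}^2=2(K-\langle P,X\rangle-u^\top Xu)\le2\rho(X)$. The last claim follows from $T\rho-L\sqrt{2\rho}\ge-L^2/(2T)$. ∎

For given $g,n,K$ and $\eta>0$, say that *uniqueness fails at $(\lambda,\eta)$* if (1) has at least two solutions for some $A$ with $\eta_K\ge\eta$. The next lemma deduces this from just two values of the penalty.

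**Lemma 4 (Two-point test).** *Let $P$ be a projector of rank $K-1$, and let $v,w\in\ker P$ be orthonormal. Put*

$$\Delta=R(P+vv^\top)-R(P+ww^\top).$$

*If $\lambda\Delta>2\eta$, then uniqueness fails at $(\lambda,\eta)$.*

*Proof.* Take $W=\operatorname{span}\{v,w\}$. Let $\mathcal E$ be the plane of traceless symmetric matrices with range in $W$, and let $\pi$ be the orthogonal projection onto $\mathcal E$. Then $\pi$ maps $\mathcal S$ bijectively onto a circle of diameter $\sqrt2$. For $\Lambda\in\mathcal E$, define

$$
\psi(\Lambda)=\max_{\mathcal S}\big(\langle\Lambda,\cdot\rangle-\lambda R\big),\qquad
\psi_T(\Lambda)=\max_{\mathcal P_K}\big(\langle\Lambda,\cdot\rangle-\lambda R-T\rho\big).
$$

By Lemma 3, $\psi_T\ge\psi$ and $\psi_T\to\psi$ pointwise as $T\to\infty$.

The conjugate $\psi^*$ is the closed convex envelope of $\lambda R$, regarded as a function on the circle. It is finite on the disk. It equals $\lambda R$ on the circle, whose points are all extreme. By lower semicontinuity, an interior point $Y$ close to $\pi(vv^\top)$ satisfies $\psi^*(Y)-\psi^*(\pi(ww^\top))>2\eta$. Choose $\Lambda_0\in\partial\psi^*(Y)$. Then

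$$\sqrt2\|\Lambda_0\|_{\rm F}\ge\langle\Lambda_0,Y-\pi(ww^\top)\rangle>2\eta,$$

and $\Lambda_0$ minimizes $\psi-\langle\cdot,Y\rangle$.

Let $\Lambda_T$ minimize $\psi_T(\Lambda)-\langle\Lambda,Y\rangle+\|\Lambda-\Lambda_0\|_{\rm F}^2$ over $\mathcal E$. Comparison with $\Lambda_0$ gives

$$\|\Lambda_T-\Lambda_0\|_{\rm F}^2\le\psi_T(\Lambda_0)-\psi(\Lambda_0)\to0.$$

Put $2A=\Lambda_T+T(P-Q)$. By (11), $2\eta_K=\sqrt2\|\Lambda_T\|_{\rm F}>2\eta$ for large $T$, and the solutions of (1) are the maximizers defining $\psi_T(\Lambda_T)$.

Suppose there is a unique solution $X_T$ along some sequence $T\to\infty$. By Danskin's theorem, $\psi_T$ is differentiable at $\Lambda_T$ with gradient $\pi(X_T)$. Optimality of $\Lambda_T$ then gives

$$\pi(X_T)=Y-2(\Lambda_T-\Lambda_0)\to Y.$$

But $\rho(X_T)=O(1/T)$, so $\pi(X_T)$ approaches the circle by Lemma 3. This contradicts the choice of $Y$ as an interior point. ∎

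The constant $\sqrt2$ comes from the following vectors and matrix:

$$
\nu=\begin{pmatrix}\cos\frac\pi8\\ \sin\frac\pi8\end{pmatrix},\qquad
\omega=\begin{pmatrix}-\sin\frac\pi8\\ \cos\frac\pi8\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&1\\1&-1\end{pmatrix}=\sqrt2(\nu\nu^\top-\omega\omega^\top).
$$

For $z\in\mathbb R^2$, write $\hat z=N^{-1/2}\mathbf 1\otimes z\in\mathbb R^N\otimes\mathbb R^2$. When $K$ divides $N$, split $\{1,\dots,N\}$ into $K$ equal groups. Let $f_1,\dots,f_K$ be their normalized indicator vectors, and put $B=\sum_if_if_i^\top$.

**Theorem 3 (Sharpness).** *Let $M,\ell,\eta$ be positive and finite. In every part except 3, the penalty is convex and $C^2$.*

1. *Let $n$ be even and $K=1$. There are $g$ and $A$, with $|g'|\le M$, such that $X_0$ is critical for every $\lambda$ but is not a strict local minimizer when $\lambda Mn\ge\sqrt2\,\eta_K$.*
2. *Let $n\ge8$ and $K\le n/2$. There is $g$ with $|g'|\le M$ for which uniqueness fails whenever $\lambda M(n-4)\ge\sqrt2\,\eta$.*
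3. *Let $g(x)=|x|$, $K\ge3$ and $2K\mid n$. Uniqueness fails whenever $\lambda n>\sqrt2\frac K{K-2}\eta$.*
4. *Let $n\ge10K$. There is $g$ with $g'(0)=0$, $|g'|\le M$ and $g''\le\ell$ for which uniqueness fails whenever $\lambda s\ge30\eta$.*
5. *For every $\varepsilon>0$ there are $n$, $K$ and $g$, with $g'(0)=0$ and $g''\le\ell$, for which uniqueness fails whenever $\lambda s_2\ge(2+\varepsilon)\eta$.*

*Proof.* *Part 1.* Let $N=n/2$. Choose a smooth convex $g$ with $g'=-M$ on $(-\infty,0.2/N]$ and $g'=M$ on $[0.3/N,\infty)$. The $(1,1)$, $(1,2)$ and $(2,2)$ entries of $\nu\nu^\top$ are approximately $0.854$, $0.354$ and $0.146$. So $R$ is affine near $\hat\nu\hat\nu^\top$, with gradient

$$G_0=MJ_N\otimes\Gamma=\sqrt2MN(\hat\nu\hat\nu^\top-\hat\omega\hat\omega^\top).$$

Take $A=\eta\,\hat\nu\hat\nu^\top$. Then $\eta_K=\eta$, and $X_0=\hat\nu\hat\nu^\top$ is critical for all $\lambda$. For $z=\nu\cos t+\omega\sin t$ and small $t$,

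$$F_\lambda(\hat z\hat z^\top)=F_\lambda(X_0)+(2\eta-\sqrt2\lambda Mn)\sin^2t.$$

This proves part 1.

*Part 2.* Use the same $g$ with $N=\lfloor n/2\rfloor\ge4$, padding vectors with a zero if $n$ is odd. Let $W=\{\hat z:z\in\mathbb R^2\}$. Choose $K-1$ disjoint pairs $\{i,j\}$ of coordinates of $\mathbb R^N\otimes\mathbb R^2$, such that the two members of each pair have the same $\mathbb R^2$ index. This is possible because $K-1\le2\lfloor N/2\rfloor$. Let $P$ project onto the span of the vectors $e_i-e_j$. Then $\operatorname{ran}P\perp W$.

Again $R$ is affine near $P+\hat\nu\hat\nu^\top$; call its gradient $G$. On $\mathbb R^N\otimes\mathbb R^2$, the difference $G-G_0$ is supported on the $2\times2$ blocks of the chosen pairs. Each such block is $2MI_2$ or $-2M(J_2-I_2)$, so it has norm $2M$. The compression of $G$ to $W$ therefore has spread at least

$$2\sqrt2MN-4M>\sqrt2M(n-4).$$

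Take $2A=\lambda G+T(P-Q)$. As $T\to\infty$, $\operatorname{gap}(2A)$ tends to $\lambda$ times the spread of this compression, which exceeds $2\eta$. For every unit $z$ near $\nu$, the point $P+\hat z\hat z^\top$ has $H=T(P-Q)$ and maximizes $\langle H,\cdot\rangle$ on $\mathcal F_K$. By Lemma 2, all these points solve (1).

*Part 3.* Let $N=n/2$, $P=(B-J_N/N)\otimes\omega\omega^\top$, $v=\hat\nu$ and $w=\hat\omega$. The matrix $P+ww^\top=B\otimes\omega\omega^\top$ has $n^2/K$ nonzero entries. Every entry of $vv^\top-ww^\top$ has modulus $\sqrt2/n$. Hence $\Delta\ge(1-2/K)\sqrt2n$, and Lemma 4 applies.

*A family of projectors for parts 4 and 5.* Take $b$ mutually unbiased orthonormal bases of $\mathbb R^d$. This means that vectors from different bases have inner product $\pm d^{-1/2}$. Hadamard matrices give $b=2$ when $d$ is a power of two. When $d\ge4$ is a power of four, one can take $b=d/2+1$ [14].

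List each basis vector and its negative $t$ times, obtaining $m=2bdt$ vectors $\xi_i$. Since $\sum_i\xi_i\xi_i^\top=(m/d)I$ and $\sum_i\xi_i=0$, the matrix

$$P^{(m)}=\tfrac dm\big(\xi_i^\top\xi_j\big)_{i,j}$$

is a projector of rank $d$ that annihilates $\mathbf 1$. The entries indexed by different bases form a fraction $1-1/b$ of all entries. They equal $\pm\sqrt d/m$, half with each sign.

In the two constructions below, $g''$ is a step function. To obtain a $C^2$ penalty, approximate $g''$ from below by a nonnegative continuous function, keeping $g'(0)=0$. This preserves the bounds on $g'$ and $g''$, and changes $\Delta$ arbitrarily little.

*Part 4.* Suppose $K\ge2$. Let $d$ be the largest power of two with $d\le K-1$, so that $d\ge K/2$. Take $b=2$, and let $m$ be the largest multiple of $4d$ not exceeding $n-K+d$. Then $m\ge n-4K\ge0.6n\ge12$. Let $P=P^{(m)}\oplus I_{K-1-d}\oplus0$, let $v$ be the normalized indicator of the first $m$ coordinates, and let $w=e_n$. Define

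$$M'=\min\{M,\ell\sqrt d/m\},\qquad g'(x)=\min\{\ell\max(x,0),M'\},\qquad g(0)=0.$$

Adding $vv^\top$ to $P$ decreases no term of $R$, and it increases at least $m^2/4$ terms by $M'/m$ each. Adding $ww^\top$ increases $R$ by $g(1)\le M'$. Thus

$$
\Delta\ge\Big(\frac m4-1\Big)M'\ge\frac{mM'}6\ge\frac1{10}\min\{Mn,\ell\sqrt K\}>\frac s{15}.
$$

The last step uses $s\le\sqrt2\min\{Mn,\ell\sqrt K\}$.

For $K=1$, use the same $v,w,g$ with $P=0$, $d=1$ and $m=n-1$. Then $\Delta=m^2g(1/m)-g(1)\ge(m/2-1)M'\ge mM'/6$, and the same bound follows. In both cases Lemma 4 applies.

*Part 5.* Let $d$ be a large power of four, and put

$$b=d/2+1,\qquad m_1=2bd,\qquad m_2=2(d+1)m_1,\qquad n=m_1+m_2,\qquad K=2d+1.$$

Let $P=P^{(m_1)}\oplus P^{(m_2)}$, and let $v$ and $w$ be the normalized indicators of the two blocks. With $r=(d+1)/m_2=1/(2m_1)$, define

$$g'(x)=\tfrac\ell2\big(x+h(x)\big),\qquad h(x)=\max\{-|x|,\ |x|-2r\}.$$

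The function $h$ is 1-Lipschitz and $h(0)=0$, so $g'(0)=0$ and $0\le g''\le\ell$. The quadratic part of $R$ is constant on $\mathcal P_K$. Hence

$$
\frac{2\Delta}\ell=\sum_{i,j}\int_0^{1/m_1}h\big(P^{(m_1)}_{ij}+y\big)\,dy-\sum_{i,j}\int_0^{1/m_2}h\big(P^{(m_2)}_{ij}+y\big)\,dy.
$$

In the first sum use $h(x)\ge|x|-1/m_1$. In the second sum all arguments lie in $[-r,r]$, where $h(x)=-|x|$. For either block,

$$\sum_{i,j}\int_0^{1/m}\big|P^{(m)}_{ij}+y\big|\,dy\ge\frac{\|P^{(m)}\|_1}m-\frac12\ge\Big(1-\frac1b\Big)\sqrt d-\frac12.$$

Therefore $\Delta\ge\ell\big((1-1/b)\sqrt d-1\big)$. The ratio of this bound to $s_2=\frac\ell2(1+\sqrt{4d+2})$ tends to $1$ as $d\to\infty$. Lemma 4 completes the proof. ∎

## IV. Algorithm and Complexity

### A. Convex Relaxation Below the Threshold

Under Theorem 1 or Proposition 1, problem (1) is solved by minimizing the convex function $F_\lambda$ over $\mathcal F_K$. For the $\ell_1$ and Huber penalties with rational data, the ellipsoid method [15] finds the optimal value to accuracy $\varepsilon$. Its running time is polynomial in the input length and $\log(1/\varepsilon)$. By quadratic growth, it also approximates the minimizer. In particular, this applies whenever (8) holds with $M=1$.

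### B. NP-Hardness Above the Threshold

We now show that no efficient method can go substantially further, unless $\mathrm P=\mathrm{NP}$. The reduction confines the projector to the form $P+uu^\top$. The projector $P$ is chosen so that most entries of $P+uu^\top$ cancel when $u$ places squared length $1-\kappa$ along $\hat\omega$. The resulting saving in the $\ell_1$ norm pays for the eigengap. The remaining squared length $\kappa$ is then free to solve a hard problem on a small block of coordinates.

The following inequality makes the first step precise.

**Lemma 5 (A planar inequality).** *Let $0<\kappa<1$, and let $z\in\mathbb R^2$ with $\|z\|\le1$. Then $D=zz^\top-(1-\kappa)\omega\omega^\top$ satisfies*

$$\|D\|_1\ge2\sqrt2\,\frac{1-\kappa}{1+\kappa}\,(\nu^\top z)^2.$$

*Proof.* Write $z=\alpha\nu+\beta\omega$ and $q=\|D\|_1$. Then

$$
\begin{aligned}
q&\ge\langle\Gamma,D\rangle=\sqrt2(\alpha^2-\beta^2+1-\kappa)\ge\sqrt2(2\alpha^2-\kappa),\\
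q^2&\ge\|D\|_{\rm F}^2=(\|z\|^2-1+\kappa)^2+2(1-\kappa)\alpha^2.
\end{aligned}
$$

If $q\le(1-\kappa)/\sqrt2$, the second line gives $2\sqrt2\alpha^2\le q$. Otherwise the first line gives $2\sqrt2\alpha^2\le q+\sqrt2\kappa\le q(1+\kappa)/(1-\kappa)$. ∎

**Theorem 4 (Computational threshold).** *Fix an integer $K\ge3$ and a number $c>\sqrt2K/(K-2)$. Let $\lambda=1$, and let $g(x)=|x|$ or $g=g_\delta$ with $0<\delta\le n^{-3}$. It is NP-hard to approximate the optimal value of (1) within additive error $1/n$, even for rational matrices $A$ that satisfy $\lambda n\le c\,\eta_K$.*

*Proof.* We are given a graph on $m$ vertices with adjacency matrix $E$, and an integer $1\le k\le m$. It is NP-hard to decide whether the graph has an independent set of size $k+1$. Put

$$C=J_m/k-I-E,$$

whose entries lie in $[-1,1]$. The Motzkin–Straus theorem [10] states that the minimum of $y^\top(I+E)y$ over the standard simplex is the reciprocal of the independence number. So if there is no independent set of size $k+1$, then

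$$y^\top Cy\le0\qquad\text{for all }y\ge0. \tag{12}$$

*Step 1: the subspaces.* Fix a rational $\kappa\in(0,1)$ so small that

$$c_0:=\sqrt2\,\frac K{K-2}\cdot\frac{1+\kappa}{1-\kappa}<c.$$

Let $N=aKm$, where the integer $a$ will depend only on $K$, $c$ and $\kappa$. Put $n=2N+K+m$, and write

$$\mathbb R^n=(\mathbb R^N\otimes\mathbb R^2)\oplus\mathbb R^K\oplus\mathbb R^m.$$

Define an isometry $V:\mathbb R^K\to\mathbb R^n$ by $Ve_i=(\sqrt{1-\kappa}\,f_i\otimes\omega,\ \sqrt\kappa\,e_i,\ 0)$. Set

$$P=V(I-J_K/K)V^\top,\qquad W=\{(\hat z,0,x):z\in\mathbb R^2,\ x\in\mathbb R^m\}.$$

Then $P$ is a projector of rank $K-1$. For $u\in W$, the vector $V^\top u$ is a multiple of $\mathbf 1$, so $Pu=0$. Let $Q$ project onto the orthogonal complement of $\operatorname{ran}P\oplus W$.

*Step 2: the penalty on $\mathcal S$.* Let $u=(\hat z,0,x)$ be a unit vector. Put $Z=(1-\kappa)\omega\omega^\top$ and $D=zz^\top-Z$. The first diagonal block of $P+uu^\top$ is $B\otimes Z+(J_N/N)\otimes D$. Its $\ell_1$ norm is

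$$\frac NK\|KZ+D\|_1+N\Big(1-\frac1K\Big)\|D\|_1\ \ge\ N\|Z\|_1+N\Big(1-\frac2K\Big)\|D\|_1.$$

The rows and columns indexed by $\mathbb R^K$ come from $P$ alone. Those indexed by $\mathbb R^m$ come from $uu^\top$ alone. Let $\Phi_0$ be $N\|Z\|_1$ plus the sum of $|P_{ij}|$ over the entries with at least one index in the $\mathbb R^K$ block. Then

$$
\|P+uu^\top\|_1\ge\Phi_0+N\Big(1-\frac2K\Big)\|D\|_1+2\sqrt N\|z\|_1\|x\|_1+\|x\|_1^2, \tag{13}
$$

with equality when $D=0$.

*Step 3: the linear term.* Let $\Lambda$ be the symmetric matrix with range in $W$ whose quadratic form on $W$ is

$$
u^\top\Lambda u=\frac{4N}{c_0}(\nu^\top z)^2+2\sqrt N(z_2-z_1)\,\mathbf 1^\top x+(\mathbf 1^\top x)^2+x^\top Cx. \tag{14}
$$

Put $\Phi(X)=\|X\|_1-\langle\Lambda,X\rangle$, and note that $\langle\Lambda,P\rangle=0$. By Lemma 5, the first term of (14) is at most $N(1-2/K)\|D\|_1$. The second term is at most $2\sqrt N\|z\|_1\|x\|_1$. Hence (13) gives

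$$
\Phi(P+uu^\top)\ge\Phi_0+\|x\|_1^2-(\mathbf 1^\top x)^2-x^\top Cx. \tag{15}
$$

Equality holds if $z=\sqrt{1-\kappa}\,\omega$ and $x\ge0$.

Suppose there is no independent set of size $k+1$. Split $x=x_+-x_-$ into its positive and negative parts. By (12) and the bound on the entries of $C$,

$$x^\top Cx\le2\|x_+\|_1\|x_-\|_1,\qquad\text{while}\qquad\|x\|_1^2-(\mathbf 1^\top x)^2=4\|x_+\|_1\|x_-\|_1.$$

Thus $\min_{\mathcal S}\Phi\ge\Phi_0$.

Suppose instead that such a set exists. Take $z=\sqrt{1-\kappa}\,\omega$, and let $x$ be $\sqrt{\kappa/(k+1)}$ times the indicator of the set. Then $\|u\|=1$ and $x^\top Cx=\kappa/k$. Equality in (15) gives $\min_{\mathcal S}\Phi\le\Phi_0-\kappa/m$.

*Step 4: the eigengap.* The first term of (14) has rank one, with eigenvalue $4N/c_0$. The other terms together have spectral norm at most $\sqrt{2Nm}+2m$. Also

$$\|\Lambda\|_{\rm F}\le4N/c_0+2\sqrt{Nm}+2m\le3n,$$

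so $\Phi$ is $4n$-Lipschitz. Put $T=8n^3$ and $2A=\Lambda+T(P-Q)$. By (11) and Weyl's inequality,

$$\eta_K\ge2N/c_0-\sqrt{2Nm}-2m.$$

As $a\to\infty$, the right side divided by $n$ tends to $1/c_0>1/c$, uniformly in $m$. We can therefore fix $a$ so that $\eta_K\ge n/c+1$ and $\kappa/m\ge10/n$ for all $m$.

By (11) and Lemma 3, for the $\ell_1$ penalty the number

$$\min_{\mathcal P_K}F_1+T(K-1)-\Phi_0$$

is at least $-1/n$ if there is no independent set of size $k+1$. It is at most $-10/n$ if there is one.

*Step 5: rounding.* The entries of $A$ and the number $\Phi_0$ are polynomially bounded. They are explicit expressions in rationals and square roots, so they can be approximated in polynomial time. Replace $A$ by a rational symmetric matrix within Frobenius distance $1/(2n^2)$. This changes $\eta_K$ by less than $1$, so $n\le c\,\eta_K$ still holds. It changes $F_1$ by at most $1/n$ on $\mathcal P_K$. Replacing $|x|$ by $g_\delta$ changes $F_1$ by at most $n^2\delta/2\le1/(2n)$.

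Finally, compute $\Phi_0$ to accuracy $1/n$. Together with an approximation error of $1/n$ in the optimal value, the errors total at most $3.5/n$. The two cases in Step 4 are $9/n$ apart, so they can still be distinguished. ∎

**Remark.** For every $c>\sqrt2$, Theorem 4 applies with a sufficiently large fixed rank. So, unless $\mathrm P=\mathrm{NP}$, the number $\sqrt2$ is the largest constant $c$ for which the promise $\lambda n\le c\,\eta_K$ makes sparse RPMA tractable at every rank. For a fixed $K\ge3$, combine Proposition 1, Theorem 3(3) and Theorem 4. They place the $\ell_1$ thresholds for uniqueness and for tractability in the interval

$$\Big[\sqrt2\Big(1+\frac1{50(K+2)}\Big),\ \ \sqrt2\Big(1+\frac2{K-2}\Big)\Big].$$

## V. Conclusion

We have shown that the regularized leading eigenspace is the unique global solution of RPMA whenever $\lambda s<2\eta_K$. One term of $s$ is free of the curvature of the penalty. The other is free of the dimension when $g'(0)=0$. Neither term can be reduced by a constant factor, and for the sparsity penalties the first term also marks the onset of NP-hardness.

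Two constants remain undetermined. For the $\ell_1$ penalty at fixed rank, we know the order $1/K$ of the correction to $\sqrt2$ but not its coefficient. When $Mn$ and $\ell\sqrt K$ are comparable, our upper and lower bounds differ by a factor of at most $15$. All our thresholds concern the worst case over $A$, and affinity matrices with planted communities may tolerate a larger $\lambda$.
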